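# Convex Functions without Gradient Flows in $L^p$ Spaces, $p\neq 2$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $1<p<\infty$ and $p\ne2$. We construct a lower semicontinuous convex function on $\ell^p$, with dense domain, which has no steepest descent curve at all. On every infinite-dimensional $L^p$ space we also construct a function, uniformly convex and uniformly Fréchet differentiable on bounded sets, whose gradient flow has no local solution from certain points and no global solution from any point outside a proper closed subspace. In $\ell^p_n$, $n\ge4$, such a function can have two flow lines issuing from one point. By duality, Bregman resolvent iterations may have no continuous-time counterpart, even for the duality mapping.

2020 *Mathematics Subject Classification.* 34G25, 46B20, 47H05, 47J25, 47J35.

*Key words and phrases.* Bregman resolvent, curve of maximal slope, doubly nonlinear equation, duality mapping, gradient flow, Legendre function, metric projection.

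## 1. Introduction

Let $X$ be a Banach space with normalized duality mapping $J$, and let $f:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. The gradient flow problem for $f$ asks for an absolutely continuous curve $u$ such that

$$Ju'(t)+\partial f(u(t))\ni0\quad\text{for almost every }t,\qquad u(0)=u_0. \tag{1.1}$$

This problem lies behind the Bregman methods for variational inequalities. The algorithms of Kassay, Reich and Sabach [13] are built from the resolvent $\operatorname{Res}^f_{\lambda A}=(\nabla f+\lambda A)^{-1}\circ\nabla f$ and the anti-resolvent $(\lambda A)^f=\nabla f^*\circ(\nabla f-\lambda A)$ of a mapping $A:X\to X^*$. These are the implicit and explicit Euler steps for

$$\frac{d}{dt}\nabla f(u(t))+Au(t)=0,\qquad u(0)=u_0. \tag{1.2}$$

For $A=J$, the substitution $v=\nabla f(u)$ turns (1.2) into the gradient flow of $f^*$ in $X^*$. Doubly nonlinear equations of both kinds also model flows in porous media and other dissipative processes (see [5, 7, 18]).

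In Hilbert space, (1.1) has a unique global solution for each $u_0\in\operatorname{dom}f$ [3]. Outside Hilbert space, the general existence theorems rest on compactness, typically of the sublevel sets of $f$ (see [1, Chapter 2], [4, 14] and the recent paper [17]). The Crandall–Liggett theorem [6] needs no compactness, but it concerns accretive operators, and gradient flows of convex functions need not be contractive [15]. In a nonreflexive space, a linear functional which does not attain its norm has no gradient flow. As far as we know, it has not been decided whether convexity alone gives existence in a space as regular as $L^p$.

We show that it does not. For $1<p<\infty$ with $p\ne2$, we prove the following.

- There is a lower semicontinuous convex function on $\ell^p$, with dense domain, for which (1.1) has no solution, whatever the initial point and the time interval.
- On each infinite-dimensional $L^p$ space there is a function which satisfies all the standing assumptions of [13], and for which (1.1) has no global solution starting outside a certain proper closed subspace. From some points it has no local solution.
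- On $\ell^p_n$, $n\ge4$, there is a function satisfying the same assumptions for which (1.1) has two solutions.

The first function is not continuous. Our method also covers some renormings of $\ell^2$, but not every non-Hilbertian space.

Peano's theorem fails in infinite dimensions [9, 20], and there are continuous autonomous equations without any solution [10]. Those constructions do not produce gradient flows of convex functions. Nonuniqueness for general doubly nonlinear equations is also classical [5, 7]. In our example, however, both the norm and the function are differentiable and strictly convex.

Our proofs make a gradient flow perform infinitely many prescribed metric projections in finite time, with no first one. Steering an orbit through infinitely many coordinates by convex data goes back to Baillon [2] and Hundal [11], who studied behavior at infinity in Hilbert space. Stiles [19] studied how products of metric projections misbehave outside Hilbert space. We use Kakutani's theorem [12] to make such products amplify small vectors exponentially.

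Section 2 collects facts about functions, duality mappings and projections. In Section 3 we construct convex sets whose projections have no backward orbit, and in Section 4 we realize projections by a differential equation. The main theorems are proved in Section 5. Section 6 specializes them to $L^p$ and Hilbert spaces, and returns to (1.2).

## 2. Preliminaries

All Banach spaces below are real, reflexive, smooth and strictly convex. We fix $1<p<\infty$ and put $q=p/(p-1)$. The closed ball of radius $R$ about the origin is denoted by $B(R)$.

**2.1. Facts about functions.** We call $f:X\to\mathbb R$ *admissible* if it is supercoercive, and is bounded, uniformly convex and uniformly Fréchet differentiable on bounded sets. The last property holds when $\nabla f$ is uniformly continuous on bounded sets.

PROPOSITION 1 (cf. [21, Section 3.6]). *If $f$ is admissible, then so is $f^*$, and $\nabla f^*=(\nabla f)^{-1}$.*

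Thus an admissible function is Legendre and totally convex on bounded sets, and $\nabla f^*$ is bounded on bounded sets, as required in [13].

For example, let $X$ be uniformly convex and uniformly smooth. If $\nu'$ is continuous and increases strictly from $0$ to $\infty$ on $[0,\infty)$, then $\nu(\|\cdot\|)$ is admissible.

PROPOSITION 2 (cf. [16, Proposition 2.8]). *A continuous convex function whose subdifferential has a norm continuous selection is Fréchet differentiable.*

**2.2. Facts about duality mappings.** Let $J_q:X^*\to X$ be the gradient of $\|\cdot\|_*^q/q$, that is,
$$J_q\xi=\|\xi\|_*^{q-2}J^{-1}\xi .$$
This mapping is monotone, satisfies $\|J_q\xi\|=\|\xi\|_*^{q-1}$, and takes nonnegative multiples of $Jx$ to nonnegative multiples of $x$. It is uniformly continuous on bounded sets when $X$ is uniformly convex. When $X$ is an $\ell^p$-sum, it acts coordinatewise.

A *steepest descent curve* of $f$ is a locally absolutely continuous curve $u$, defined on a nondegenerate interval, such that for almost every $t$,

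$$u'(t)=-\theta(t)J_q\xi(t)\quad\text{for some }\theta(t)>0\text{ and }\xi(t)\in\partial f(u(t)). \tag{2.1}$$

This notion does not depend on $q$. It includes the solutions of (1.1), and also the curves of maximal slope of any exponent in $(1,\infty)$ (see [1, Section 1.4]).

REMARK 1. Suppose that $\theta$ is locally integrable and positive almost everywhere. Let a coordinate $x$ of $u$ satisfy $x'=\theta V(u)$ almost everywhere, where $V$ is continuous. Then, in the new time $\int\theta\,dt$, this coordinate is of class $C^1$ and satisfies $x'=V(u)$. This follows by changing variables in the integral equation.

**2.3. Facts about projections.** We denote by $P_C$ the metric projection onto a nonempty, closed and convex set $C$, and by $d(\cdot,C)$ the distance to $C$.

PROPOSITION 3. *Let $X$ be uniformly convex and let $R,\eta>0$. There is $\varepsilon>0$ such that, for every nonempty, closed and convex $C$,*
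$$d(y,C)\le R,\quad z\in C,\quad\|z-y\|\le d(y,C)+\varepsilon\quad\Longrightarrow\quad\|z-P_Cy\|\le\eta .$$
*In particular, $P_C$ is uniformly continuous on bounded sets.*

PROOF. The vectors $z-y$ and $P_Cy-y$ have norm at most $d(y,C)+\varepsilon$, and their midpoint has norm at least $d(y,C)$. Now apply uniform convexity. $\square$

PROPOSITION 4 (Kakutani [12]). *If every two-dimensional subspace of a three-dimensional real normed space is the range of a linear projection of norm one, then the space is Euclidean.*

## 3. Backward Orbits of Metric Projections

The lemmata of this section and the next are shared by our three theorems. They are set in the following framework.

**CONDITION 1.** The space $Z$ is uniformly convex and uniformly smooth, and its duality mapping is Hölder continuous on the unit sphere. The space $F$ is a non-Euclidean three-dimensional subspace of $Z$.

For a unit vector $v\in F$, put $Q_vx=x-\langle Jv,x\rangle v$ for $x\in F$. This linear operator is the metric projection of $F$ onto the plane $F\cap\ker Jv$, and $\|Q_v\|\le2$. Every two-dimensional subspace of $F$ arises in this way.

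The passage from unbounded to exponential growth in the next proof is familiar from the theory of the joint spectral radius [8].

LEMMA 1. *There are two-dimensional subspaces $H_k\subset F$, with metric projections $Q_k:F\to H_k$, vectors $z_k\in F$, and constants $c>0$ and $0<\kappa<1$ such that*

$$z_k=Q_kz_{k+1},\qquad 2^{-k}\le\|z_k\|\le c\kappa^k\qquad(k\ge0). \tag{3.1}$$

PROOF. Let $\mathcal S$ consist of the identity and all finite products of the operators $Q_v$.

Suppose that $\mathcal S$ is bounded. Then $|x|=\sup_{S\in\mathcal S}\|Sx\|$ is a norm on $F$ in which each $Q_v$ has norm one. By Proposition 4 this norm is Euclidean, and so each $Q_v$ is an orthogonal projection. Thus $Jv$ vanishes on the orthogonal complement of $v$. It follows that $\|\cdot\|$ has zero derivative along the Euclidean sphere, and is therefore constant on it. This contradicts Condition 1.

Hence $Y=\{x\in F:\sup_{S\in\mathcal S}\|Sx\|<\infty\}$ is a proper subspace of $F$, and it is invariant under each $Q_v$. If $0\ne x\in Y$, then $Y$ contains every unit vector $v$ with $\langle Jv,x\rangle\ne0$. These vectors form a nonempty open subset of the sphere, so they span $F$. Therefore $Y=\{0\}$.

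By compactness, there is $m$ such that each unit vector is mapped to a vector of norm greater than $2$ by some product of at most $m$ projections. Concatenating such products, we get nonzero vectors $y_0,y_1,\dots$, each a projection of its predecessor, whose norms at least double along consecutive blocks of length at most $m$. Since $\|Q_v\|\le2$, comparison with the ends of the blocks gives
$$\|y_i\|\le4^m\,2^{-(n-i)/m}\|y_n\|\qquad(i\le n).$$

Now let $n\to\infty$ along a subsequence on which, for each $k$, both $y_{n-k}/\|y_n\|$ and the unit vector defining the projection that produces $y_{n-k}$ converge. The limits satisfy $z_k=Q_kz_{k+1}$, the upper bound in (3.1), and $\|z_0\|=1$. The lower bound follows from $\|Q_k\|\le2$. $\square$

A sequence $\{C_k\}_{k\ge1}$ of nonempty, closed and convex subsets of $Z$ is called *shrinking* if $C_k\subset B(R_k)$, where $\{R_k\}_{k\ge0}$ is a geometric sequence decreasing to zero. We write $P_k=P_{C_k}$. An *approximate backward orbit* is a sequence $\{y_k\}$ such that

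$$y_k\in C_k,\qquad\|y_k-P_ky_{k+1}\|\le8^{-k} \tag{3.2}$$

for all sufficiently large $k$.

LEMMA 2. *If $Z$ contains $\ell^p(F)$ isometrically, then there is a shrinking sequence in $Z$ without an approximate backward orbit.*

PROOF. We work in $\ell^p(F)$ and write $x=(x(1),x(2),\dots)$. Let
$$M_k=\{x:\ x(n)=0\text{ for }n<k,\quad x(k)=z_k,\quad x(n)\in H_k\text{ for }n>k\}.$$
The metric projection of $\ell^p(F)$ onto $M_k$ is
$$\Pi_kx=(0,\dots,0,z_k,Q_kx(k+1),Q_kx(k+2),\dots).$$
Define
$$C_{2k-1}=\ell^p(F)\cap B(k\|z_k\|),\qquad C_{2k}=M_k\cap B\big(\|z_k\|+2(k+1)\|z_{k+1}\|\big).$$
This sequence is shrinking by (3.1). Since $\Pi_k$ maps $C_{2k+1}$ into $C_{2k}$, we have $P_{2k}=\Pi_k$ on $C_{2k+1}$.

Suppose that $\{y_k\}$ is an approximate backward orbit, and put $x_k=y_{2k-1}$. All indices $k$ below are large. Projection onto a ball is radial, so $P_{2k-1}y_{2k}=\theta_ky_{2k}$ with $0<\theta_k\le1$. By (3.2),

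$$x_k=\theta_k\Pi_kx_{k+1}+e_k,\qquad\|e_k\|\le8^{-k}, \tag{3.3}$$

and

$$\theta_k<1\quad\Longrightarrow\quad\|x_k\|\ge k\|z_k\|-8^{-k}. \tag{3.4}$$

Let $\tilde x_k(n)=\theta_k\cdots\theta_nz_k$ for $n\ge k$, and $\tilde x_k(n)=0$ for $n<k$. These sequences satisfy (3.3) coordinatewise, without the error term. Hence $d_k=x_k-\tilde x_k$ satisfies
$$d_k(n)=e_k(n)\quad(n\le k),\qquad d_k(n)=\theta_kQ_kd_{k+1}(n)+e_k(n)\quad(n>k).$$
For each $n$ this recursion terminates and gives $\|d_k(n)\|\le\sum_{i\ge k}2^{i-k}\|e_i(n)\|$. By Minkowski's inequality, $\|d_k\|\le\frac43\,8^{-k}$. In particular, $t_k=\|\tilde x_k\|/\|z_k\|$ is finite, and

$$t_k^p=\sum_{n\ge k}(\theta_k\cdots\theta_n)^p=\theta_k^p\,(1+t_{k+1}^p). \tag{3.5}$$

If $\theta_k<1$, then (3.4) and (3.1) give $t_k\ge k-\frac73\,4^{-k}\ge k-1$. If $\theta_k=1$, then $t_k^p=1+t_{k+1}^p$, and this cannot hold for all large $k$. Given $k$, let $n\ge k$ be the first index with $\theta_n<1$. Then $t_k\ge t_n\ge n-1$. So $t_k\ge k-1$ for all large $k$.

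By (3.5) we also have $\theta_k\le t_k/t_{k+1}$. Therefore
$$\theta_k\cdots\theta_n\le t_k/t_{n+1}\le t_k/n .$$
Substituting this in (3.5), we obtain $1\le\sum_{n\ge k}n^{-p}$, which is false for large $k$. $\square$

## 4. Flows Which Perform Projections

In this section $\{C_k\}$ is an arbitrary shrinking sequence in $Z$. Put
$$\omega(\rho)=\int_0^\rho\min\{\tau,1\}^{(p-1)/2}\,d\tau,\qquad E(\rho)=\int_0^\rho\min\{\tau,1\}^{-1/2}\,d\tau .$$
The function $\omega$ is convex and $1$-Lipschitz, and $\omega'(\rho)^{q-1}=\min\{\rho,1\}^{1/2}$.

The gradient of $\omega(\|\cdot\|)$ is $h(x)=\omega'(\|x\|)J(x/\|x\|)$, with $h(0)=0$. It is bounded, and Hölder continuous on $Z$ with some exponent $\beta>0$. Indeed, let $\delta=\|x-y\|\le1/4$. If $\|x\|\le\sqrt\delta$, then $h(x)$ and $h(y)$ are $O(\delta^{(p-1)/4})$. Otherwise the normalizations of $x$ and $y$ differ by at most $2\sqrt\delta$, and Condition 1 applies.

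For a nonempty, closed and convex set $C$, the functional $h(x-P_Cx)$ is a subgradient of $\omega(d(\cdot,C))$ at $x$. By Propositions 2 and 3 it is the gradient. If $C\subset B(R)$, then for all $x\in Z$,

$$|\omega(d(x,C))-\omega(\|x\|)|\le R,\qquad\|h(x-P_Cx)-h(x)\|_*\le\mathrm{const}\cdot R^\beta . \tag{4.1}$$

Fix a smooth function $\chi:[0,1]\to[0,1]$ which equals $1$ near $0$ and vanishes on $[1/3,1]$. Let $I_k=[1/(k+1),1/k]$. Given $m\ge2$, put
$$b_k(x)=\omega\big(d(x,B(R_{k-1}))\big),\qquad c_k(x)=\omega(d(x,C_k))\qquad(k\ge m),$$
and $b_{m-1}(x)=c_{m-1}(x)=\omega(\|x\|)$. For $k\ge m-1$ and $s=1/(k+1)+\tau|I_k|\in I_k$, define

$$G_m(s,x)=\chi(\tau)\,b_{k+1}(x)+\big(1-\chi(\tau)-\chi(1-\tau)\big)\,c_k(x)+\chi(1-\tau)\,b_k(x). \tag{4.2}$$

For $s\notin(0,1/(m-1))$, let $G_m(s,x)=\omega(\|x\|)$. These definitions agree at the endpoints. For $k\ge m$, the function $G_m$ equals $c_k$ on the middle third of $I_k$, and it does not depend on $s$ near $1/k$. Finally, put
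$$\Gamma_m(s,x)=G_m(s,x)-\omega(\|x\|).$$

LEMMA 3. *Each $G_m(s,\cdot)$ is nonnegative, convex, $1$-Lipschitz and Fréchet differentiable. The function $\Gamma_m$ is of class $C^2$ in $s$, and $\nabla_x\Gamma_m$ is uniformly continuous on bounded subsets of $\mathbb R\times Z$. There are numbers $\gamma_m\to0$ such that*
$$|\Gamma_m|,\ |\partial_s\Gamma_m|,\ |\partial_s^2\Gamma_m|,\ \|\nabla_x\Gamma_m\|_*\le\gamma_m\quad\text{on }\mathbb R\times Z,$$
*and each $\partial_s\Gamma_m(s,\cdot)$ is $\gamma_m$-Lipschitz.*

PROOF. The first assertion holds because (4.2) is a convex combination. By (4.1), on $I_k\times Z$ we have
$$|\partial_s^i\Gamma_m|\le\mathrm{const}\cdot k^{2i}R_{k-1},\qquad\|\partial_s^i\nabla_x\Gamma_m\|_*\le\mathrm{const}\cdot k^{2i}R_{k-1}^\beta\qquad(i=0,1,2),$$
with constants independent of $k$ and $m$. These bounds tend to zero as $k\to\infty$. This gives the numbers $\gamma_m$ and the regularity at $s=0$. Away from $s=0$ only finitely many intervals occur, and there uniform continuity follows from Proposition 3. $\square$

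LEMMA 4. *There are numbers $\delta_k>0$, and an integer $k(L)$ for each $L>0$, with the following property. Let $\nu$ be a convex $C^1$ function on $[0,\infty)$ with $\nu'(0)=0$ and $\nu'(R_k)\le\delta_k$ for all $k\ge1$, and put $N=\nu(\|\cdot\|)$. Let $m\ge2$, let $s$ be continuous on $[0,T]$, and let $x$ be a $C^1$ solution of*

$$x'=-J_q\big(\nabla_xG_m(s(t),x)+\nabla N(x)\big). \tag{4.3}$$

(i) *While $s(t)\notin(0,1/(m-1))$, the quantity $E(\|x\|)$ decreases at a rate of at least one until $x=0$, and $x$ then remains zero.*

(ii) *We have $\|x\|'\le0$ whenever $\|x\|>R_m$.*

(iii) *Suppose that $T\le1$ and that $s$ is strictly increasing and $L$-Lipschitz. Suppose also that either $s(0)=0$ and $x(0)=0$, or $s(0)=1/n$ and $x(0)\in C_n$. For each $k\ge\max\{m,k(L)\}$ such that $s$ attains the value $1/k$, let $x_k$ be the value of $x$ at that time, and let $y_k=P_kx_k$. Then $\|x_k-y_k\|\le8^{-k}$, and (3.2) holds whenever $y_k$ and $y_{k+1}$ are defined.*

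PROOF. Choose a decreasing sequence $0<\varepsilon_k\le8^{-k}/2$ such that $8\varepsilon_k$ serves in Proposition 3 for $R=2R_k$ and $\eta=8^{-k}$. Choose $\delta_k$ so that
$$\|J_q(\zeta+\xi)-J_q\zeta\|\le\varepsilon_k\quad\text{whenever }\|\zeta\|_*\le1\text{ and }\|\xi\|_*\le\delta_k .$$
Choose $k(L)$ so that

$$2R_k\le1,\qquad4\sqrt{2R_k}<|I_k|/(3L)\qquad(k\ge k(L)). \tag{4.4}$$

(i) Here $x'$ is a nonpositive multiple of $x$, of norm at least $\min\{\|x\|,1\}^{1/2}$.

(ii) If $s(t)\notin(0,1/m]$, then $x'$ is again a nonpositive multiple of $x$. If $s(t)\in I_k$ with $k\ge m$, then

$$x'=-J_q(\lambda Jx+\zeta),\qquad\zeta=\mu\,h(x-P_kx), \tag{4.5}$$

where $\lambda\ge0$ and $\mu\in[0,1]$ is the coefficient of $c_k$ in (4.2). The vector $J_q\zeta$ is a nonnegative multiple of $x-P_kx$, and $\|P_kx\|\le R_k$. So, if $\|x\|>R_k$, the monotonicity of $J_q$ gives
$$\langle Jx,J_q(\lambda Jx+\zeta)\rangle\ge\langle Jx,J_q\zeta\rangle\ge0 .$$
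Thus $\|x\|'\le0$ whenever $s(t)\in I_k$ and $\|x\|>R_k$. This proves (ii).

(iii) The last observation and the initial condition show that $\|x(t)\|\le R_k$ as long as $s(t)\le1/k$.

Consider the time interval during which $s$ traverses $I_k$. There $\nabla b_k(x)=\nabla b_{k+1}(x)=0$, so $\|\lambda Jx\|_*\le\delta_k$ in (4.5). Put $\rho=d(x,C_k)\le2R_k$ and $a=\mu^{q-1}\sqrt\rho$. Then
$$x'=-a\,\frac{x-P_kx}{\rho}+e,\qquad\|e\|\le\varepsilon_k,$$
where the first term is zero if $\rho=0$. The function $\rho$ is Lipschitz in $t$, and almost everywhere

$$\rho'\le-a+\varepsilon_k,\qquad\|x'\|\le a+\varepsilon_k\le-\rho'+2\varepsilon_k . \tag{4.6}$$

The function $s$ spends a time of at least $|I_k|/(3L)$ in the middle third of $I_k$, where $\mu=1$. If $\rho>4\varepsilon_k^2$ throughout this time, then $(\sqrt\rho)'\le-1/4$ there, which is impossible by (4.4). So $\rho\le4\varepsilon_k^2$ at some moment. Since $T\le1$, integration of (4.6) now yields
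$$\|x_k-y_k\|\le4\varepsilon_k^2+\varepsilon_k\le2\varepsilon_k,\qquad\|x_k-x_{k+1}\|\le d(x_{k+1},C_k)+2\varepsilon_k .$$
If $s(0)=1/n$, then the first inequality holds trivially for $k=n$. Combining these estimates, we get
$$\|y_k-y_{k+1}\|\le d(y_{k+1},C_k)+8\varepsilon_k .$$
Proposition 3 now gives (3.2). $\square$

We shall make (4.3) autonomous by maximizing over a parameter $\sigma$, an operation which preserves convexity. The next lemma ensures that the maximizer can serve as a clock.

LEMMA 5. *Let $\sigma$ be continuous on $[0,T]$, and let $r(t)=\Theta(\sigma(t),t)$ be of class $C^1$ with $r'<0$. Suppose that $0<a\le\partial_\sigma\Theta\le b$ on $\sigma([0,T])\times[0,T]$, and that*
$$|\Theta(\sigma(t),\bar t)-\Theta(\sigma(t),t)|\le\tfrac12|r'(t)|\,|\bar t-t|\qquad(t,\bar t\in[0,T]).$$
*Then the Dini derivatives of $\sigma$ lie between $-3|r'|/(2a)$ and $-|r'|/(2b)$. In particular, $\sigma$ is strictly decreasing and Lipschitz.*

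PROOF. By the mean value theorem, $r(\bar t)-r(t)=c\,(\sigma(\bar t)-\sigma(t))+e$, where $c\in[a,b]$ and $|e|\le\frac12|r'(t)|\,|\bar t-t|$. Divide by $\bar t-t$ and let $\bar t\to t$. $\square$

## 5. Nonexistence and Nonuniqueness of Gradient Flows

We begin with the function which has no steepest descent curve.

THEOREM 1. *Let Condition 1 hold, and suppose that $Z$ contains $\ell^p(F)$ isometrically. Then on $X=\mathbb R\oplus_p\ell^p(Z)$ there is a lower semicontinuous convex function $f:X\to[0,+\infty]$, with dense domain, which has no steepest descent curve.*

PROOF. Construct $G_m$ from the sets of Lemma 2. Let $\{a_n\}_{n\ge1}$ be dense in $(0,\infty)$. Choose $m_n$ so large that
$$\frac1{m_n-1}\le\frac{a_n}2,\qquad\gamma_{m_n}\le2^{-n-1}\min\big\{1,\ a_n^{-1},\ (a_n/2)^{q-1}\big\}.$$
For $r\in\mathbb R$ and $x=(x^1,x^2,\dots)\in\ell^p(Z)$, define

$$f(r,x)=\sup_{\sigma>0}\Big\{\sigma r-\sigma\log\sigma+\sigma+\sum_{n\ge1}G_{m_n}(a_n-\sigma,x^n)\Big\}. \tag{5.1}$$

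This function is nonnegative, convex and lower semicontinuous. The series equals $\sum_n\omega(\|x^n\|)+\Gamma(\sigma,x)$, where
$$\Gamma(\sigma,x)=\sum_n\Gamma_{m_n}(a_n-\sigma,x^n)$$
is bounded. So $f(r,x)$ is finite exactly when $\sum_n\omega(\|x^n\|)<\infty$, and its domain is dense.

Put $\Theta(\sigma,x)=\log\sigma-\partial_\sigma\Gamma(\sigma,x)$. The $n$th term of $\Gamma$ vanishes unless $a_n/2\le\sigma\le a_n$. Hence Lemma 3 gives

$$\frac1{2\sigma}\le\partial_\sigma\Theta\le\frac3{2\sigma},\qquad|\Theta(\sigma,x)-\Theta(\sigma,y)|\le\frac{\sigma^{q-1}}2\sup_n\|x^n-y^n\|. \tag{5.2}$$

Thus the equation $r=\Theta(\sigma,x)$ has a unique solution $\sigma=\sigma(r,x)>0$, which is continuous on $X$. On $\operatorname{dom}f$ it is the maximizer in (5.1).

At a point of $\operatorname{dom}f$, freeze all the variables except $r$ and $x^n$. The resulting convex function is finite and continuous, and $(\sigma,\nabla_xG_{m_n}(a_n-\sigma,x^n))$ is a continuous selection of its subdifferential. By Proposition 2, these are the corresponding coordinates of every subgradient of $f$.

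Suppose now that $(r(t),x(t))$, $0\le t\le T$, is a steepest descent curve. Then $r'=-\theta\sigma^{q-1}$ almost everywhere, so $\theta$ is integrable. By Remark 1 we may assume that
$$r'=-\sigma^{q-1},\qquad(x^n)'=-J_q\nabla_xG_{m_n}(a_n-\sigma,x^n)\quad(n\ge1).$$
In particular, $\|(x^n)'\|\le1$. By (5.2) and Lemma 5, the function $\sigma(t)$ is strictly decreasing and Lipschitz.

For infinitely many $n$ there is therefore $t_n\in(T/3,2T/3)$ with $\sigma(t_n)=a_n$. Since $x^n(0)\to0$, we can choose such an $n$ with $E(\|x^n(0)\|)<T/3$. Before the time $t_n$ we have $a_n-\sigma<0$, so Lemma 4(i) gives $x^n(t_n)=0$.

Now apply Lemma 4(iii) to $x^n$ on a short interval starting at $t_n$, with $s=a_n-\sigma$ and $\nu=0$. It produces an approximate backward orbit, contrary to Lemma 2. $\square$

The next theorem shows that regularity of $f$ does not restore existence.

THEOREM 2. *Let Condition 1 hold, and suppose that $Z$ contains $\ell^p(F)$ isometrically. Let $W\ne\{0\}$ be uniformly convex and uniformly smooth, and let $X=W\oplus_pZ$. Then there is an admissible function $f$ on $X$, with minimizer $0$, such that:*

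(i) *no steepest descent curve starts at a point $(w,0)$ with $\|w\|^p\in\{1,\frac12,\frac14,\dots\}$;*

(ii) *along every steepest descent curve $(w(t),x(t))$ with $w(0)\ne0$, we have $\inf_{t\ge0}\|w(t)\|>0$;*

(iii) *if $u_0\notin\{0\}\times Z$, then (1.1) has no solution on $[0,\infty)$.*

PROOF. Construct $G_m$ from the sets of Lemma 2. For $i\ge0$, choose $m_i$ so that
$$m_i-1\ge2^{i+2},\qquad\gamma_{m_i}\le2^{-i-q-2},\qquad R_{m_i}\le1 .$$
Put
$$G(\sigma,x)=\omega(\|x\|)+\sum_{i\ge0}\Gamma_{m_i}(2^{-i}-\sigma,x).$$
The $i$th term vanishes for $\sigma$ outside $K_i=[\frac34\,2^{-i},2^{-i}]$, and these intervals are disjoint. So each $G(\sigma,\cdot)$ is convex and nonnegative. By Lemma 3, $|\partial_\sigma^2G|\le1/2$ and $\nabla_xG$ is uniformly continuous on bounded sets. Also, $\partial_\sigma G(\sigma,\cdot)$ is Lipschitz with constant $2^{-q-1}\min\{|\sigma|,1\}$.

Choose $\nu$ as in Lemma 4, with $\nu(0)=0$ and $\nu'(1)\le1$, so that $\nu'$ increases strictly to infinity. Define

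$$\Phi(r,x)=\max_{\sigma\in\mathbb R}\{\sigma r-\sigma^2/2+G(\sigma,x)\},\qquad f(w,x)=\Phi(\|w\|^p,x)+\|w\|^p+\nu(\|x\|). \tag{5.3}$$

The maximizer $\sigma=\sigma(r,x)$ is determined by
$$r=\Theta(\sigma,x):=\sigma-\partial_\sigma G(\sigma,x).$$
Since $1/2\le\partial_\sigma\Theta\le3/2$, it is a Lipschitz function of $(r,x)$. The map $\Theta(\cdot,x)$ fixes each point outside the interiors of the $K_i$. Hence $\sigma=r$ at those points, $\sigma\in K_i$ if and only if $r\in K_i$, and $0\le\sigma\le2r$ for $r\ge0$.

The function $\Phi$ is convex and nonnegative. By Proposition 2 its gradient is $(\sigma,\nabla_xG(\sigma,x))$, so it is nondecreasing in $r\ge0$. Therefore the first term of $f$ is convex, and its gradient is uniformly continuous on bounded sets. The sum of the other two terms is admissible. So $f$ is admissible, and $f\ge0=f(0)$.

Consider a steepest descent curve on an interval where $w\ne0$, and put $r=\|w\|^p$. Since $\nabla_wf=p(1+\sigma)\|w\|^{p-2}Jw$, we have $r'=-\theta\,p^q(1+\sigma)^{q-1}r$. So $\theta$ is locally integrable, and by Remark 1 we may assume that

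$$r'=-p^q(1+\sigma)^{q-1}r,\qquad x'=-J_q\big(\nabla_xG(\sigma,x)+\nabla N(x)\big). \tag{5.4}$$

While $\|x\|\le1$, we have $\|x'\|\le2^{q-1}$. Since
$$2^{-q-1}\sigma\cdot2^{q-1}=\sigma/4\le r/2\le|r'|/2,$$
Lemma 5 applies on any compact time interval on which $\|x\|\le1$. On such an interval,

$$\text{the Dini derivatives of }\sigma\text{ lie between }-3|r'|\text{ and }-|r'|/3 . \tag{5.5}$$

(i) Suppose that $r(0)=2^{-i}$ and $x(0)=0$. By (5.5), on a short interval the function $s=2^{-i}-\sigma$ is strictly increasing and Lipschitz, and $x$ solves (4.3) with $m=m_i$. Lemma 4(iii) then contradicts Lemma 2.

(ii) Suppose that $w(0)\ne0$ and $\inf\|w(t)\|=0$. On the maximal initial interval where $w\ne0$, the function $r$ decreases to zero. For large $i$, let $E_i$ be the value of $E(\|x\|)$ when $r=2^{-i}$.

By Lemma 4(ii), we have $E(\|x\|)\le\max\{E_i,E(R_{m_i})\}$ when $r$ leaves $K_i$. By (5.4), the passage from $K_i$ to $K_{i+1}$ takes a time of at least $\tau_0=p^{-q}2^{1-q}\log(3/2)$. So Lemma 4(i) gives
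$$E_{i+1}\le\max\{0,\ E_i-\tau_0,\ E(R_{m_i})-\tau_0\}.$$
Since $R_{m_i}\to0$, we get $E_i=0$ for some $i$. This contradicts (i).

(iii) A solution of (1.1) satisfies $(f\circ u)'=-\|\nabla f(u)\|_*^2$. If it is defined on $[0,\infty)$, then $\inf_t\|\nabla f(u(t))\|_*=0$ because $f\ge0$. But $\|\nabla f(w,x)\|_*\ge p\|w\|^{p-1}$, so this contradicts (ii). $\square$

In finite dimensions, Peano's theorem guarantees existence for admissible functions. There the same construction destroys uniqueness.

THEOREM 3. *Let Condition 1 hold with $\dim Z<\infty$, and let $X=\mathbb R\oplus_pZ$. Then there is an admissible function $f$ on $X$ such that (1.1) has two different solutions with $u_0=(1,0)$.*

PROOF. With the notation of Lemma 1, let $C_k=H_k\cap B(2\|z_k\|)$. Define $f$ by (5.3), using these sets and $W=\mathbb R$. Its admissibility, (5.4) and (5.5) do not depend on the choice of the shrinking sequence.

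All the sets $C_k$ contain $0$, so $\nabla_xf(w,0)=0$. Hence (1.1) has a solution which stays in $\mathbb R\times\{0\}$.

For large $n$, let $u_n$ solve $u'=-J_q\nabla f(u)$ with
$$u_n(0)=\big((1-1/n)^{1/p},z_n\big).$$
Since $f$ is coercive and decreases along solutions, Peano's theorem provides such curves on $[0,\infty)$, with a common bound and a common Lipschitz constant. By Lemma 4(ii), their second coordinates stay in $B(R_{m_0})\subset B(1)$.

Put $s=1-\sigma$ along $u_n$. Then $s(0)=1/n$, because $\partial_sG_{m_0}$ vanishes at $1/n$. By (5.4) and (5.5), the function $s$ is strictly increasing and $L$-Lipschitz with $L$ independent of $n$. Its speed is at least $1/6$ while $r\ge1/2$.

Fix $k\ge\max\{m_0,k(L),6\}$ and let $n>k$. Then $s$ reaches $1/k$ by the time $1$. Lemma 4(iii) yields points $y_n=z_n,\ y_{n-1},\dots,y_k$ which satisfy (3.2). We claim that
$$\|y_i-z_i\|\le\tfrac43\,8^{-i}\qquad(k\le i\le n).$$
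If this holds for $i+1$, then $\|Q_iy_{i+1}-z_i\|\le\frac13\,8^{-i}\le\|z_i\|$. So $Q_iy_{i+1}$ lies in $C_i$ and equals $P_iy_{i+1}$. The claim for $i$ now follows from (3.2).

Consequently, at some time in $[0,1]$ the second coordinate of $u_n$ has norm at least $2^{-k}-\frac73\,8^{-k}>0$. By the Arzelà–Ascoli theorem, a subsequence of $\{u_n\}$ converges on $[0,1]$ to a solution which starts at $(1,0)$ and leaves $\mathbb R\times\{0\}$. By (5.4), $w$ does not vanish along this curve, so a change of time turns it into a solution of (1.1). Both solutions extend to $[0,\infty)$ by Peano's theorem. $\square$

Two questions remain open.

PROBLEM 1. *Is there a continuous convex function on $\ell^p$, $p\ne2$, without any steepest descent curve?*

PROBLEM 2. *In which reflexive spaces does (1.1) have a solution for every proper, lower semicontinuous and convex $f$ and every $u_0\in\operatorname{dom}f$?*

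## 6. Particular Cases

**6.1. Lebesgue Spaces.** Let $p\ne2$. Every $L^p$ space is uniformly convex and uniformly smooth. On its unit sphere the duality mapping is $x\mapsto|x|^{p-1}\operatorname{sign}x$, which is Hölder continuous. We take $F=\ell^p_3$, so that $\ell^p(F)$ is isometric to $\ell^p$.

COROLLARY 1. *Let $1<p<\infty$, $p\ne2$, and let $X$ be an infinite-dimensional $L^p$ space.*

(i) *Some proper, lower semicontinuous and convex function on $X$ has no steepest descent curve. If $X=\ell^p$, its domain can be taken to be dense.*

(ii) *For some admissible function on $X$, problem (1.1) has no local solution from certain points, and no global solution from any point outside a proper closed subspace. If $X=\ell^p$, this subspace can be taken to be a hyperplane.*

*Moreover, for each $n\ge4$, uniqueness fails in (1.1) for some admissible function on $\ell^p_n$.*

PROOF. Theorem 1 with $Z=\ell^p$ gives (i) for $\ell^p$. In general, $X$ contains an isometric copy of $\ell^p$, and we extend the function by $+\infty$ outside it. A steepest descent curve of the extension stays in the copy. Restricting $Ju'$ and the subgradients to the copy shows that it is a steepest descent curve there.

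For (ii), take infinitely many disjoint sets of positive finite measure. Apply Theorem 2, with $W$ the $L^p$ space of the first set and $Z$ that of its complement. The last assertion is Theorem 3 with $Z=\ell^p_{n-1}$. $\square$

By a solution of (1.2) we mean a curve $u$ for which $\nabla f(u)$ is absolutely continuous and the equation holds almost everywhere.

COROLLARY 2. *Let $X$ be as in Corollary 1 and let $A=J$. There are an admissible function $f$ and a point $u_0\in X$ such that (1.2) has no solution on any interval $[0,T]$, $T>0$. Furthermore, let $S_\lambda$ be either $\operatorname{Res}^f_{\lambda J}$ or $(\lambda J)^f$. Then the curves $u_\lambda(t)=S_\lambda^{\lfloor t/\lambda\rfloor}u_0$ do not converge pointwise in norm on any such interval along any sequence $\lambda\to0^+$.*

PROOF. Corollary 1(ii), applied to $X^*$, gives an admissible function $g$ and a point $v_0$ from which the equation $v'=-J\nabla g(v)$ has no solution. Put $f=g^*$ and $u_0=\nabla g(v_0)$. The first assertion follows from Proposition 1 and the substitution $v=\nabla f(u)$.

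The iterates satisfy $v_{k+1}=v_k-\lambda Ju_{k+1}$ in the implicit case, and $v_{k+1}=v_k-\lambda Ju_k$ in the explicit case, where $v_k=\nabla f(u_k)$. They are bounded on a short time interval, uniformly for small $\lambda$. In the implicit case this holds because $g(v_k)$ decreases, and in the explicit case because $J\nabla g$ is bounded near $v_0$. On this interval,
$$\nabla f(u_\lambda(t))=v_0-\int_0^tJu_\lambda(\tau)\,d\tau+O(\lambda).$$
By dominated convergence, a pointwise limit would solve (1.2). $\square$

Corollary 2 does not conflict with the convergence theorems of [13], in which the step parameters stay away from zero.

**6.2. Hilbert Spaces.** If $X$ is a Hilbert space and $A=I$, then (1.2) is solvable for every admissible $f$ and every $u_0$, by [3] applied to $f^*$. An arbitrarily small nonlinear perturbation of $A$ can destroy this.

COROLLARY 3. *For each $\varepsilon\in(0,1)$ there are a mapping $A:\ell^2\to\ell^2$, an admissible function $f$ on $\ell^2$ and a point $u_0$ such that $A$ is the gradient of a convex function, $A-I$ is $\varepsilon$-Lipschitz, and (1.2) has no solution on any interval $[0,T]$, $T>0$.*

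PROOF. For small $\delta>0$, the function
$$\tfrac12|x|^2+\delta\,(x_1^4+x_2^4+x_3^4)/|x|^2$$
is one half of the square of a non-Euclidean norm on $\mathbb R^3$. Its gradient differs from the identity by an $\varepsilon$-Lipschitz mapping. Denote this normed space by $Y$.

The space $X=\ell^2(Y)$ is $\ell^2$ with an equivalent norm. Its duality mapping $A$ acts coordinatewise, so $A-I$ is $\varepsilon$-Lipschitz in the Hilbert norm. Both $A$ and $A^{-1}$ are then Lipschitz. Hence $X$ and $X^*$ are uniformly smooth and uniformly convex.

Theorem 2 applies to $X^*$, with $p=2$, $W=F=Y^*$ and $Z=\ell^2(F)$. We conclude as in the first paragraph of the proof of Corollary 2, since admissibility is unchanged by equivalent renormings. $\square$
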